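# A Short Proof that Formal Feature Attribution is #P-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Formal feature attribution (FFA) scores a feature by the share of abductive explanations of a prediction that use it. Yu, Farr, Ignatiev and Stuckey proved that computing FFA is #P-hard, even when all contrastive explanations are given and each has size two. Their proof starts from the #P-completeness of counting minimal vertex covers, joins two copies of a graph, and combines the answers to two oracle queries. This paper proves the same theorem directly from #SAT, with one graph, one count and one query. The argument is shorter than the original and assumes no hardness result about graphs. If the hardness of counting minimal vertex covers is granted, the same principle gives a three-sentence proof.

## 1 Introduction

People who rely on a machine learning model often need to know which inputs mattered to a prediction, and how much. Formal explainability approaches this question through two kinds of feature sets. An *abductive explanation* (AXp) is a minimal set of features whose values force the prediction (Shih, Choi, and Darwiche 2018; Ignatiev, Narodytska, and Marques-Silva 2019). A *contrastive explanation* (CXp) is a minimal set of features whose values can be changed so as to overturn it. The *formal feature attribution* (FFA) of a feature is the share of AXp's in which it occurs (Yu, Ignatiev, and Stuckey 2023).

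The AXp's are the minimal hitting sets of the CXp's (Ignatiev et al. 2020), so a list of the CXp's determines FFA. Yu et al. (2023, Theorem 1 and Corollary 1) showed that computing FFA from this list is nevertheless #P-hard, even for CXp's of size two. Theirs is the only earlier proof we know of, and it has two stages. The first is the #P-completeness of counting minimal vertex covers, which they cite as implicit in Provan and Ball (1983). The second recovers that count from two FFA values, one in the given graph and one in a graph built from two copies of it.

This paper replaces both stages by one short reduction from #SAT. The principle is that a ratio reveals its denominator once its numerator is known. We therefore query a vertex for which the number of minimal vertex covers omitting it is known in advance.

The graph we use is not new. It comes from the proof that recognizing well-covered graphs is coNP-complete (Chvátal and Slater 1993; see also Sankaranarayana and Stewart 1992). That proof compares the *sizes* of the graph's maximal independent sets. Here we *count* these sets, and observe that the FFA of a single vertex determines the number of satisfying assignments.

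## 2 Preliminaries

### 2.1 Formal Explainability and Feature Attribution

Let $\kappa$ be a classifier with feature set $\mathcal F$, and let $\mathbf v$ be a point with $\kappa(\mathbf v)=c$. An AXp is a subset-minimal $\mathcal X\subseteq\mathcal F$ such that every point agreeing with $\mathbf v$ on $\mathcal X$ has class $c$. A CXp is a subset-minimal $\mathcal Y\subseteq\mathcal F$ such that some point agreeing with $\mathbf v$ outside $\mathcal Y$ has another class. For $i\in\mathcal F$, the value $\mathrm{ffa}_\kappa(i,(\mathbf v,c))$ is the number of AXp's containing $i$ divided by the number of all AXp's.

### 2.2 Graph-Related Notation

Graphs are finite, simple and undirected. A set of vertices is a *vertex cover* if it meets every edge, and is *independent* if it contains no edge. "Minimal" and "maximal" refer to inclusion. Let $\mathrm{ffa}(G,v)$ be the fraction of minimal vertex covers of $G$ that contain the vertex $v$. Minimal vertex covers are exactly the complements of maximal independent sets, so

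$$
1-\mathrm{ffa}(G,v)=\frac{\text{number of maximal independent sets containing } v}{\text{number of maximal independent sets}}. \tag{1}
$$

### 2.3 The Complexity of Counting

As in Yu et al. (2023), #P-hardness is with respect to polynomial-time Turing reductions. FFA values are exact fractions, written in binary.

A CNF formula $\varphi$ on $n$ variables is a set of *clauses*, each a set of literals. An *assignment* is a set $A$ of literals containing exactly one of $z,\neg z$ for each variable $z$. It *falsifies* a clause $C$ if $A\cap C=\emptyset$, and it *satisfies* $\varphi$ if it falsifies no clause of $\varphi$.

The problem #SAT asks for the number $\#\varphi$ of satisfying assignments of a given CNF formula. It is #P-complete, by the counting form of Cook's theorem (Valiant 1979). This is the only outside result used in Section 3.1.

We may assume that no clause contains both a literal and its negation, since such clauses can be deleted. We may also assume that some clause remains, since otherwise $\#\varphi=2^n$. Each clause $C$ is then falsified by exactly

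$$f(C):=2^{\,n-|C|}$$

assignments.

## 3 Hardness of Formal Feature Attribution

Section 3.1 contains the complete proof. Section 3.2 is independent of it and applies the same principle from the starting point of the original proof.

### 3.1 One Query Counts Satisfying Assignments

**Theorem 1** (Yu et al. 2023)**.** *Computing $\mathrm{ffa}(G,v)$, given a graph $G$ and a vertex $v$, is #P-hard.*

*Proof.* Given $\varphi$ as above, let $G$ have a vertex for each of the $2n$ literals and a vertex for each clause. Join each literal to its negation, each clause to its literals, and each clause to every other clause.

Let $I$ be a maximal independent set and $z$ a variable. The set $I$ contains at most one clause, and a clause is adjacent to at most one of $z,\neg z$. So if $I$ contained neither literal, one of them could be added. It cannot contain both. Hence the literals in $I$ form an assignment.

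Now take any assignment $A$. It is independent, and the vertices that can be added to it are exactly the clauses it falsifies. These are pairwise adjacent. The maximal independent sets of $G$ are therefore exactly

- the assignments $A$ that satisfy $\varphi$, and
- the sets $A\cup\{C\}$, where $A$ is an assignment that falsifies the clause $C$.

Thus $\#\varphi$ of them contain no clause, and $f(C)$ of them contain the clause $C$. Fix any clause $D$. By (1),

$$
1-\mathrm{ffa}(G,D)=\frac{f(D)}{\#\varphi+\sum_{C\in\varphi}f(C)}. \tag{2}
$$

The graph and the positive integers $f(C)$ are computable in polynomial time. One query for $\mathrm{ffa}(G,D)$ then lets us solve (2) for $\#\varphi$ in polynomial time. ∎

**Corollary 1** (Yu et al. 2023)**.** *Computing $\mathrm{ffa}_\kappa(i,(\mathbf v,c))$ from the list of all CXp's is #P-hard, even when every CXp has exactly two features.*

*Proof.* Given a graph $G=(V,E)$, take one Boolean feature for each vertex and put

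$$\kappa(\mathbf x)=\bigwedge_{\{j,k\}\in E}(x_j\vee x_k),\qquad \mathbf v=(1,\dots,1),\qquad c=1.$$

Changing only features in $\mathcal Y$ can give class $0$ exactly when $\mathcal Y$ contains an edge, so the list of CXp's is $E$. Fixing the features in $\mathcal X$ to $1$ forces class $1$ exactly when $\mathcal X$ meets every edge, so the AXp's are the minimal vertex covers. Hence $\mathrm{ffa}_\kappa(i,(\mathbf v,c))=\mathrm{ffa}(G,i)$, and Theorem 1 applies. ∎

### 3.2 One Query Counts Minimal Vertex Covers

Suppose one grants, as the original proof does, that computing the number $N$ of minimal vertex covers of a graph $H$ is #P-hard. We may assume that $H$ has at least one vertex. The second stage of that proof can then be replaced by the following.

*Second proof of Theorem 1.* Form $H^+$ from $H$ by adding a vertex $u$ adjacent to all others. The maximal independent sets of $H^+$ are $\{u\}$ and the $N$ maximal independent sets of $H$, which are nonempty and so cannot be extended by $u$. By (1), $1-\mathrm{ffa}(H^+,u)=1/(N+1)$, so one query yields $N$. ∎

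**Remark.** The graph $H^+$ is the gadget of Yu et al. (2023) with its first copy of $H$ replaced by a single vertex. Adding such a vertex is a known device. Huang and van Bremen (2026, Proposition 2) use it to prove #P-hardness of a different, Banzhaf-style feature score, defined over sufficient sets that need not be minimal. Calautti et al. (2022) use a similar idea to relate the number of database repairs to a relative frequency.

## 4 Conclusions

The #P-hardness of FFA, including the case of explicitly listed CXp's of size two, follows from the single identity (2). The original reduction has two unknowns, the numbers of minimal vertex covers with and without the queried vertex, and builds a second graph to obtain a second equation. At a clause vertex one of these numbers is a known power of two. This removes the second graph and the second query, and starting from a formula removes the need for any earlier theorem on counting vertex covers.
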